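# The rate of the Krasnoselskii–Mann iteration for multivalued nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** For single-valued nonexpansive self-mappings of bounded convex sets, the Krasnoselskii–Mann iteration with constant parameter $\lambda\in(0,1)$ has residual $O(n^{-1/2})$ in every normed space. We prove that this theorem of Baillon and Bruck fails for compact-valued mappings, when each value is selected within the Hausdorff distance of the preceding one. The best universal bound, relative to the diameter of the domain, is asymptotic to $\log\frac1{1-\lambda}\big/(\lambda\log n)$, even for convex values and uniquely determined nearest points. Variable parameters do not improve the logarithmic order, which also occurs for directionally nonexpansive mappings in dimension three. For arbitrary compact values, we bound the worst-case rate of each normed space from above and below by a geometric invariant. A Banach space is superreflexive if and only if the rate is polynomial for some equivalent norm. A normed plane has rate $O(n^{-1/2})$ if and only if its unit circle has positive curvature on a set of positive length.

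*Keywords:* Multivalued mapping; Hausdorff metric; Fixed point; Asymptotic regularity; Superreflexivity; Mixed variational inequality

## 1. Introduction

Let $C$ be a closed convex subset, of diameter $0<D<\infty$, of a real normed space $X$ with $\dim X\ge2$. Let $T:C\to2^C$ have nonempty compact values and be nonexpansive for the Hausdorff metric $d_H$. Given $0<\lambda<1$, we consider the iteration

$$y_n\in T(x_n),\qquad x_{n+1}=(1-\lambda)x_n+\lambda y_n,\qquad \|y_{n+1}-y_n\|\le d_H(T(x_n),T(x_{n+1})).\tag{1.1}$$

The selection rule goes back to Nadler [15]. It holds, in particular, when $y_{n+1}$ is a point of $T(x_{n+1})$ nearest to $y_n$. Schemes of this kind are standard for multivalued mappings (see [19]), and Alleche [2] uses one to solve mixed variational inequalities with nonconvex values. He proves that the residuals tend to zero, without giving a rate.

For single-valued mappings the rate is known. Following the qualitative results of Ishikawa [9] and Goebel and Kirk [8], Baillon and Bruck obtained $O(1/\log n)$ in [3] and $O(n^{-1/2})$ in [4]. Cominetti, Soto and Vaisman [7] treated variable parameters, and Bravo and Cominetti [6] showed that the resulting universal constant is optimal.

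The proofs of the square-root bound compare $y_m$ with $y_n$ for all $m,n$, whereas (1.1) controls only consecutive values. The same obstacle occurs for Kirk's directionally nonexpansive mappings [12]. For these, Kohlenbach and Leuştean [13] bound the number of steps needed to reach residual $\varepsilon$ by an exponential in $1/\varepsilon$.

In this paper we show that the obstacle cannot be overcome, and we relate it to the geometry of the norm. Put

$$R_n(X)=\sup\frac{\operatorname{dist}(x_n,T(x_n))}{D},$$

where the supremum is over all $C$, $T$ and sequences (1.1), with $\lambda$ fixed. We prove the following.

- The supremum of $R_n(X)$ over all spaces is asymptotic to $\log\frac1{1-\lambda}\big/(\lambda\log n)$. This remains true for convex values and unique nearest points (Theorem 3.1).
- No choice of variable parameters improves the order $1/\log n$, and the exponential dependence in [13] is necessary (Theorem 3.2).
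- In every space, $R_n(X)$ is governed by the size of the smallest closed polygons that are nearly straight (Theorem 4.2). This identifies the spaces with logarithmic rate and those with polynomial rate, and it characterizes superreflexivity.
- In a normed plane, the rate $O(n^{-1/2})$ holds exactly when the curvature measure of the norm is not singular (Theorem 5.2). Every exponent in $(0,1/2)$ occurs, up to a logarithmic factor (Example 5.1).

The upper estimate in Theorem 3.1 follows from the Goebel–Kirk inequality, and its order is that of [3]. Our contribution there is a mapping that attains it. The link between slow pursuit and nearly straight paths, used in Sections 4 and 6, is familiar from the lion and man game [1,14].

In the final section we return to variational inequalities and give a dimension-free rate for the algorithm of [2].

## 2. Preliminaries and sequential formulation

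We write $q=1-\lambda$. The letters $c,K$ denote positive constants that may change from line to line. They may depend on $X$, $\lambda$ and other fixed parameters, but not on $n$, $C$ or $T$. A functional $f$ *norms* $v$ if $\|f\|=1$ and $f(v)=\|v\|$.

Two sequences $(x_n)$, $(y_n)$ are called *admissible* if

$$x_{n+1}=qx_n+\lambda y_n,\qquad \|y_{n+1}-y_n\|\le\|x_{n+1}-x_n\|.\tag{2.1}$$

Every orbit of (1.1) is admissible. With $v_n=y_n-x_n$ and $r_n=\|v_n\|$, we have

$$x_{n+1}-x_n=\lambda v_n,\qquad v_{n+1}=qv_n+(y_{n+1}-y_n),\qquad r_{n+1}\le r_n.$$

All our upper bounds are proved for $r_n$, which dominates $\operatorname{dist}(x_n,T(x_n))$.

The first lemma is a form of the inequality of [8], on which the proof of [2, Theorem 4.2] also rests.

**Lemma 2.1.** *For admissible sequences and all $i\ge0$, $k\ge1$,*

$$\|x_{i+k}-x_i\|\ge\lambda kr_i-q^{-k}(r_i-r_{i+k}).$$

**Proof.** Let $f$ norm $v_{i+k}$, and put $e_l=r_i-f(v_l)$. For $l\ge i$ we have $f(v_{l+1})\le qf(v_l)+\lambda r_i$, that is, $qe_l\le e_{l+1}$. Hence

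$$f(x_{i+k}-x_i)=\lambda\sum_{l=i}^{i+k-1}(r_i-e_l)\ge\lambda kr_i-(q^{-k}-1)e_{i+k},$$

and $e_{i+k}=r_i-r_{i+k}\ge0$. □

The next two lemmas produce mappings with slow orbits.

**Lemma 2.2.** *Let $Y\neq\{0\}$ be a finite-dimensional normed space, let $\rho>0$, and let $C$ be the closed ball of $Y$ with centre $0$ and radius $\rho+3$. Then*

$$T(x)=\partial C\cup\{y\in C:\tfrac12\le\|y-x\|\le1\}$$

*is compact-valued and nonexpansive on $C$. If $\|x\|,\|x'\|\le\rho$ and $\|x-x'\|\le1$, then $\operatorname{dist}(x,T(x))=\frac12$ and $d_H(T(x),T(x'))=\|x-x'\|$.*

**Proof.** Let $h=x'-x\ne0$ and $y\in T(x)\setminus\partial C$. Either $y+h\in T(x')$ or the segment $[y,y+h]$ meets $\partial C$. Thus $T$ is nonexpansive. Under the additional assumptions, the point $x'+h/\|h\|$ belongs to $T(x')$. Its distance to $x$ is $1+\|h\|$ and its distance to $\partial C$ is at least $2$, so its distance to $T(x)$ is at least $\|h\|$. The value of $\operatorname{dist}(x,T(x))$ is immediate. □

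**Lemma 2.3.** *Let $(u_j)_{j\in\mathbb Z}$ be unit vectors of $X$ such that every sum of consecutive terms has norm at most $m$. Put $s_j=\lambda\sum_{l\ge0}q^lu_{j-l}$, and suppose that the $u_j$ span a finite-dimensional space $Y$. If*

$$\sum_{j=0}^n(1-\|s_j\|)\le\frac12,$$

*then $R_n(X)\ge1/(20m)$.*

**Proof.** Put $x_0=0$, $y_0=s_0$ and, for $j\ge1$,

$$x_j=qx_{j-1}+\lambda y_{j-1},\qquad y_j=y_{j-1}+\lambda r_{j-1}u_j.$$

These sequences are admissible. Set $r_j=1$ for $j<0$. Then $(r_j)_{j\in\mathbb Z}$ is nonincreasing, and $v_j=\lambda\sum_lq^lr_{j-l-1}u_{j-l}$ for $j\ge0$. If $f$ norms $s_j$, then

$$r_j\ge f(v_j)=\lambda\sum_lq^lr_{j-l-1}-\lambda\sum_lq^lr_{j-l-1}\bigl(1-f(u_{j-l})\bigr)\ge r_{j-1}-(1-\|s_j\|).$$

Therefore $\frac12\le r_j\le1$ for $j\le n$. Abel summation gives $\|y_j-y_0\|\le m$, whence $\|x_j\|\le m+1$.

Apply Lemma 2.2 with $\rho=m+1$. Our sequences satisfy (1.1) up to the index $n$ and can be continued by nearest points. Since $m\ge1$, we obtain $R_n(X)\ge1/(4(m+4))\ge1/(20m)$. □

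## 3. Rates with arbitrary norms

We denote by $\ell_\infty^d$ the space $\mathbb R^d$ with the maximum norm, and by $x(j)$ the coordinates of $x$. The following theorem gives the best bound valid in all normed spaces.

**Theorem 3.1.** *As $n\to\infty$,*

$$\sup_XR_n(X)=(1+o(1))\,\frac{\log(1/q)}{\lambda\log n}.$$

*More precisely, for each large $n$ the lower estimate is attained on a cube in some $\ell_\infty^d$ by a mapping and an orbit such that*

1. *every $T(x)$ is a convex polytope;*
2. *$T$ has a unique fixed point $x^*$, and $T(x^*)=\{x^*\}$;*
3. *for $1\le m\le n$, $y_m$ is the unique point of $T(x_m)$ nearest to $y_{m-1}$.*

**Proof.** For the upper estimate, take $k=\lfloor\log(n/\log^2n)/\log(1/q)\rfloor$. Since $r_0\le D$, one of the first $\lfloor n/k\rfloor$ blocks of length $k$ satisfies $r_i-r_{i+k}\le D/\lfloor n/k\rfloor$. By Lemma 2.1,

$$\lambda kr_n\le D\left(1+\frac{q^{-k}}{\lfloor n/k\rfloor}\right)=(1+o(1))D.$$

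For the lower estimate, take instead

$$k=\left\lceil\frac{\log(n\log n)}{\log(1/q)}\right\rceil,\quad L=\lceil\sqrt k\,\rceil,\quad d=n+k+L,\quad D=2+\lambda(k+L),$$

and $C=[0,D]^d$. For $0\le l<n$, let

$$t_l=1-(l+1)q^k,\qquad I_l=\{l+1,\dots,l+k+L\}.$$

Note that $1-1/\log n\le t_l<1$. Starting from $x_0=0$ and $y_0=(1,\dots,1)$, define

$$x_{l+1}=qx_l+\lambda y_l,\qquad y_{l+1}=y_l+\lambda t_l\mathbf 1_{I_l}.$$

Then $v_{l+1}=qv_l+\lambda t_l\mathbf 1_{I_l}$, so all coordinates of $v_l$ are positive. Each coordinate of $x_l$ increases strictly with $l$, and $0\le x_l(j)<y_l(j)<D$.

We claim that

$$v_l(m)>t_l\qquad\text{if }1\le m\le n\text{ and }\max\{0,m-L\}\le l<m.\tag{3.1}$$

Indeed, $m\in I_i$ whenever $\max\{0,l-k\}\le i<l$. If $l\ge k$, it follows that $v_l(m)\ge(1-q^k)t_{l-1}>t_l$. If $l<k$, then $v_l(m)$ is a convex combination of $1,t_0,\dots,t_{l-1}$, all of which exceed $t_l$.

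For $0\le l<m$, the index $m+k$ belongs to $I_l$ exactly when $l\ge m-L$. Thus, for $i<m$, (3.1) gives

$$y_m(m+k)-y_i(m+k)=\lambda\sum_{l=\max\{i,m-L\}}^{m-1}t_l<\lambda\sum_{l=i}^{m-1}v_l(m)\le\|x_m-x_i\|.$$

For $i>m$, the first member is nonpositive and the last is positive. Hence

$$y_i(m+k)+\|x_m-x_i\|>y_m(m+k)\qquad(i\ne m).\tag{3.2}$$

Define nonexpansive mappings $S_0,\dots,S_n:C\to C$ by

$$S_i(x)(j)=\min\{D,\ y_i(j)+\|x-x_i\|\},$$

and put $T(x)=\operatorname{conv}\{S_0(x),\dots,S_n(x)\}$. Comparing convex combinations with the same coefficients shows that $T$ is nonexpansive. Since $S_i(x)(j)\ge\min\{D,x(j)+v_i(j)\}$ and $v_i(j)>0$, assertion 2 holds with $x^*=(D,\dots,D)$.

We have $y_m=S_m(x_m)\in T(x_m)$. For $m\ge1$, (3.2) shows that $y_m$ is the only point of $T(x_m)$ at which the coordinate $m+k$ is minimal. Moreover,

$$y_m(m+k)-y_{m-1}(m+k)=\lambda t_{m-1}=\|y_m-y_{m-1}\|.$$

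This proves assertion 3, and with it (1.1). Finally,

$$\operatorname{dist}(x_n,T(x_n))\ge v_n(n+k)\ge(1-q^L)t_{n-1}=1-o(1),$$

while $D=(1+o(1))\lambda\log n/\log(1/q)$. □

In particular, the formula of Theorem 3.1 gives the exact asymptotics of $R_n(X)$ for $X=c_0$, $\ell_\infty$ and $C[0,1]$.

Recall from [12] that $S:C\to C$ is *directionally nonexpansive* if $\|Sz-Sx\|\le\|z-x\|$ whenever $z\in[x,Sx]$. The next theorem provides one such mapping that is slow for all choices of parameters, including adaptive ones.

**Theorem 3.2.** *For every large $n$ there are a box $C\subset\ell_\infty^3$ of diameter $D$, a point $x_0\in C$ and a Lipschitzian directionally nonexpansive mapping $S:C\to C$ with the following property. For all $\lambda_0,\dots,\lambda_{n-1}\in[0,1]$, the iteration $x_{i+1}=(1-\lambda_i)x_i+\lambda_iSx_i$ satisfies*

$$\|x_n-Sx_n\|\ge\frac{D}{2000\log n}.$$

*There is also a compact-valued nonexpansive self-mapping $T$ of a ball $B\subset\ell_\infty^3$ for which (1.1), with any such parameters, has an orbit satisfying $\operatorname{dist}(x_n,T(x_n))\ge c\operatorname{diam}(B)/\log n$. Here $c>0$ is absolute.*

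**Proof.** Put

$$k=\lceil\log(4n+1)\rceil,\qquad \xi=\frac1{e^k-1},\qquad \rho=18k,\qquad \eta=48\rho\xi.$$

For large $n$, we have $\xi\le1/3$ and $\eta<1$. Let $C=[-\rho,\rho]^2\times[0,\rho]$. Define odd functions $\psi$ and $b$ by

$$\psi(s)=\min\{1,(1+\xi)(1-e^{-s})\},\qquad b(s)=2(s-9k)_+\qquad(s\ge0).$$

Then $\psi=1$ on $[k,\infty)$, and $0\le\psi'\le1+\xi-|\psi|$ almost everywhere. The functions

$$P(x)=x(2)+b(x(1)),\qquad Q(x)=x(1)-b(x(2)),\qquad M=\max\{|P|,|Q|\}$$

are $3$-Lipschitzian. Set $Sx=x+g(x)a(x)$, where

$$g(x)=\frac1{24}\left(1-\frac{x(3)}\rho\right),\qquad a=\bigl(-\psi(P),\ \psi(Q),\ \eta+(1-\eta)\psi((2k-M)_+)\bigr).$$

Considering the cases $M\ge k$ and $M\le k$, we see that $\|a(x)\|=1$ everywhere. Let $\alpha$ be any of the six functions $\pm a_1,\pm a_2,\pm a_3$. By the bound on $\psi'$, the function $\alpha$ is $4$-Lipschitzian and $\log(1+\xi-\alpha)$ is $3$-Lipschitzian.

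Since $b(\rho)=\rho$, for $j=1,2$ we have $\pm a_j\le0$ on the face $x(j)=\pm\rho$. Hence $\pm g(x)a_j(x)\le(\rho\mp x(j))/6$. Also $0\le g(x)a_3(x)\le\rho-x(3)$. Thus $S(C)\subset C$.

Now we prove that $S$ is directionally nonexpansive. Let $z=x+tg(x)a(x)$ with $0\le t\le1$. Then $\|z-x\|=tg(x)\le t/24$ and

$$g(z)=(1-t\beta)g(x),\qquad\text{where }\beta=\frac{a_3(x)}{24\rho}\in\left[2\xi,\frac1{24}\right].$$

We have $Sz-Sx=g(x)[(1-t\beta)a(z)-(1-t)a(x)]$. It therefore suffices to check, for each $\alpha$, that

$$(1-t\beta)\alpha(z)-(1-t)\alpha(x)\le t.\tag{3.3}$$

If $\alpha(z)\le1/2$, the left side equals

$$-t\beta\alpha(z)+(1-t)(\alpha(z)-\alpha(x))+t\alpha(z)\le\frac t{24}+\frac t6+\frac t2\le t.$$

If $\alpha(z)>1/2$, we use

$$1+\xi-\alpha(z)\ge e^{-t/8}(1+\xi-\alpha(x))\ge(1-t)(1+\xi-\alpha(x)).$$

This gives $\alpha(z)-(1-t)\alpha(x)\le t(1+\xi)$. As $\beta\alpha(z)\ge\xi$, (3.3) follows.

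It remains to find a slow invariant region. Put

$$\Psi(s)=\int_0^s\psi,\qquad H(x)=\Psi(x(1))+\Psi(x(2)),\qquad A=\{x\in C:H(x)\ge\Psi(8k)\}.$$

Let $x\in A$ and $z\in[x,Sx]$. If $|x(1)|,|x(2)|\le9k$, then $a(x)$ is orthogonal to $\nabla H(x)$, and convexity gives $H(z)\ge H(x)$. Otherwise one of $|z(1)|,|z(2)|$ is at least $8k$. In both cases $z\in A$.

On $A$ we have $\max\{|x(1)|,|x(2)|\}\ge4k$, because $2\Psi(4k)\le\Psi(8k)$. Write $b(x(j))=b_jx(j)$ with $b_j\in[0,1]$. Then

$$(1+b_1b_2)x(1)=Q+b_2P,\qquad(1+b_1b_2)x(2)=P-b_1Q.$$

Consequently $M\ge2k$, and so $a_3=\eta$ on $A$.

Start from $x_0=(8k,0,0)\in A$. Whatever the parameters, $x_i(3)\le i\eta/24\le\rho/2$ for $i\le n$. Hence $\frac1{48}\le\|x_i-Sx_i\|\le\frac1{24}$. Since $D=36k$, the first assertion follows. For the second, multiply the points $x_i$ and $y_i=Sx_i$ by $24$, and apply Lemma 2.2 with $24\rho$ in place of $\rho$. □

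## 4. Rates with a prescribed norm

For unit vectors $u,u'$, put $\delta(u,u')=1-\frac12\|u+u'\|$. We use the following terms.

- A *loop* is a periodic sequence $(u_j)_{j\in\mathbb Z}$ of unit vectors whose sum over a period is zero. It lists the sides of a closed polygon.
- Its *width* is the diameter of this polygon, that is, the largest norm of a sum of consecutive terms.
- Its *defect* is the mean of $\delta(u_j,u_{j+1})$ over a period.

For $t>0$, let $W_X(t)$ be the infimum of the widths of the loops with defect at most $1/t$. This invariant is in the spirit of Schäffer's girth of spheres [18]. It is nondecreasing in $t$. The loop consisting of $\lceil t\rceil$ copies of $u$ and $\lceil t\rceil$ copies of $-u$ shows that $1\le W_X(t)\le t+1$.

The following lemma extracts a loop from any part of an orbit on which the residual stagnates.

**Lemma 4.1.** *Consider admissible sequences in a set of diameter $D$. Let $k,N\ge1$ and $j=i+Nk$. If $0<r_i\le(1+\frac\lambda2q^{2k})r_j$, then*

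$$W_X(N/2)\le\frac{4D}{\lambda kr_j}.$$

**Proof.** Write $\bar r_l=r_{i+lk}$. For $0\le l<N$, put

$$d_l=x_{i+(l+1)k}-x_{i+lk},\qquad a_l=\frac{d_l}{\lambda k\bar r_l},\qquad\varepsilon_l=\frac{\bar r_l-\bar r_{l+1}}{\lambda q^{2k}r_j}.$$

By hypothesis, $\sum\varepsilon_l\le1/2$. Lemma 2.1 gives $1-\varepsilon_l\le\|a_l\|\le1$. Hence $u_l=a_l/\|a_l\|$ satisfies $\|u_l-a_l\|\le\varepsilon_l$.

For $l<N-1$, Lemma 2.1 with $2k$ in place of $k$ gives

$$\frac{\|d_l+d_{l+1}\|}{\lambda k\bar r_l}\ge2-\varepsilon_l-\varepsilon_{l+1}>1.$$

The vector $(d_l+d_{l+1})/(\lambda k\bar r_l)$ is a combination of $u_l$ and $u_{l+1}$ with coefficients in $[0,1]$. A functional $f$ norming it is therefore positive on both, and $f(u_l+u_{l+1})\ge2-\varepsilon_l-\varepsilon_{l+1}$. It follows that $\sum_{l<N-1}\delta(u_l,u_{l+1})\le1/2$. Since $\delta\le1$, the loop

$$u_0,\dots,u_{N-1},-u_0,\dots,-u_{N-1}$$

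has defect at most $2/N$.

The weights $1/\bar r_l$ are nondecreasing. By Abel summation, sums of consecutive $a_l$ have norm at most $B=D/(\lambda kr_j)$. In particular $B\ge\|a_0\|\ge1/2$. Each half of the polygon thus has diameter at most $B+1/2\le2B$, and the width is at most $4B$. □

We can now compare the rate with $W_X$ in any normed space.

**Theorem 4.2.** *For every $X$ and every $0<\varepsilon<1$, there are $c,K>0$ such that, for all large $n$,*

$$\frac{c}{W_X(16n)\log n}\le R_n(X)\le\frac{K}{W_X(n^{1-\varepsilon})\log n}.\tag{4.1}$$

*In particular:*

1. *$R_n(X)\asymp1/\log n$ if $W_X$ is bounded, and $R_n(X)=o(1/\log n)$ otherwise;*
2. *$\displaystyle\liminf_{n\to\infty}\frac{\log(1/R_n(X))}{\log n}=\liminf_{t\to\infty}\frac{\log W_X(t)}{\log t}$.*

*Moreover, if $W_X(t)\ge ct^a$ for some $a>0$ and all $t>0$, then $R_n(X)=O(n^{-a})$.*

**Proof.** Take a loop $(u_i)$ of width $m$ and defect at most $1/(16n)$. Let $k$ be the least integer with $q^k\le1/(16n)$. Consecutive sums of the sequence $\tilde u_j=u_{\lfloor j/k\rfloor}$ have norm at most $km$.

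Form the averages $s_j$ of Lemma 2.3 from $(\tilde u_j)$. If $i=\lfloor j/k\rfloor$, the first $k$ terms of $s_j$ involve only $u_{i-1}$ and $u_i$. A functional norming $u_{i-1}+u_i$ gives

$$1-\|s_j\|\le2\delta(u_{i-1},u_i)+2q^k.$$

The mean of the right side is at most $1/(4n)$. After a shift of the index $j$, the hypothesis of Lemma 2.3 holds. Thus $R_n(X)\ge1/(20km)$, which proves the lower estimate.

For the upper estimate, assume $r_n>0$ and take

$$k=\left\lfloor\frac{\varepsilon\log n}{4\log(1/q)}\right\rfloor,\qquad N=\lceil2n^{1-\varepsilon}\rceil.$$

Then $q^{2k}\ge n^{-\varepsilon/2}$, and $[0,n]$ contains at least $cn^\varepsilon/\log n$ consecutive blocks of length $Nk$. If Lemma 4.1 applies to one of them, then $r_n\le4D/(\lambda kW_X(n^{1-\varepsilon}))$. Otherwise

$$r_n\le D\exp(-cn^{\varepsilon/2}/\log n)\le D/n$$

for large $n$, which suffices because $W_X(t)\le t+1$. This proves (4.1). Assertions 1 and 2 follow since $W_X$ is monotone and $\varepsilon$ is arbitrary.

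Finally, suppose $W_X(t)\ge ct^a$ and put $\beta=1+\lambda q^2/2$. By Lemma 4.1 with $k=1$, for each integer $s\ge0$ at most $K\beta^{s/a}$ indices $j$ satisfy $\beta^{-s-1}D<r_j\le\beta^{-s}D$. Summing over those $s$ with $\beta^s\le D/r_n$ gives $n+1\le K(D/r_n)^{1/a}$. □

Recall that a space is *$p$-uniformly convex*, where $p\ge2$, if $\delta(u,u')\ge c\|u-u'\|^p$ for all unit vectors $u,u'$.

We denote means over a period by $\operatorname{av}$. If a loop $(u_j)$ has width $m$ and $(g_j)\subset X^*$ has the same period, summation by parts gives

$$\operatorname{av}g_j(u_j)\le m\operatorname{av}\|g_{j+1}-g_j\|.\tag{4.2}$$

**Corollary 4.3.** *If $X$ or $X^*$ is $p$-uniformly convex, then $R_n(X)=O(n^{-1/p})$.*

**Proof.** Take a loop of width $m$ and defect at most $1/t$, and write $\delta_j=\delta(u_j,u_{j+1})$. By Theorem 4.2, it suffices to show that $m\ge ct^{1/p}$ for $t\ge4$.

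Suppose first that $X$ is $p$-uniformly convex, and let $L=\lceil2m\rceil\le3m$. The mean of $u_j,\dots,u_{j+L-1}$ has norm at most $1/2$, so one of these vectors is at distance at least $1/2$ from $u_j$. Averaging over $j$ gives $\operatorname{av}\|u_{j+1}-u_j\|\ge1/(6m)$. By Jensen's inequality, $1/t\ge c(6m)^{-p}$.

Suppose next that $X^*$ is $p$-uniformly convex, and let $g_j$ norm $u_j+u_{j+1}$. Both $g_j(u_j)$ and $g_j(u_{j+1})$ are at least $1-2\delta_j$. Evaluating $g_j+g_{j+1}$ at $u_{j+1}$, we get $c\|g_{j+1}-g_j\|^p\le\delta_j+\delta_{j+1}$. Now (4.2) and Jensen's inequality give $1-2/t\le Kmt^{-1/p}$. □

**Example 4.1.** Suppose that $X$ is not uniformly non-square. This means that there are unit vectors $u,u'$ with both $\|u+u'\|$ and $\|u-u'\|$ arbitrarily close to $2$. The loops $u,u',-u,-u'$ show that $W_X\le2$, and hence $R_n(X)\asymp1/\log n$. This applies to all spaces $L_1$ and $L_\infty$ of dimension at least two, including the planes $\ell_1^2$ and $\ell_\infty^2$.

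**Corollary 4.4.** *For a Banach space $X$, the following are equivalent:*

1. *$X$ is superreflexive;*
2. *for some equivalent norm and some $a>0$, $R_n=O(n^{-a})$;*
3. *for some equivalent norm, $\liminf_nR_n\log n=0$.*

**Proof.** By Pisier's theorem [16], a superreflexive space has an equivalent $p$-uniformly convex norm for some finite $p$. Thus 1 implies 2 by Corollary 4.3, and clearly 2 implies 3. A norm satisfying 3 is uniformly non-square by Example 4.1. By James's theorem [10,11], a Banach space with such an equivalent norm is superreflexive. □

## 5. Rates with planar norms

Let $X=(\mathbb R^2,\|\cdot\|)$, and identify functionals with vectors through the Euclidean inner product. Put $e(\theta)=(\cos\theta,\sin\theta)$ and $h(\theta)=\|e(\theta)\|$. The distribution $\mu=h+h''$ is a nonnegative $\pi$-periodic measure, which we call the *curvature measure*. We have the classical representation

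$$\|v\|=\frac12\int_{[0,\pi)}|\langle v,e'(\theta)\rangle|\,d\mu(\theta).\tag{5.1}$$

Indeed, for $v=e(\phi)$, both sides are $\pi$-periodic solutions of $g+g''=\mu$.

For almost every $\theta$, the curvature of the unit circle at $e(\theta)/h(\theta)$ is a positive multiple of the density of the absolutely continuous part of $\mu$. Thus $\mu$ is singular exactly when the curvature vanishes almost everywhere.

If unit vectors $u,u'$ have arguments $\phi\le\phi'\le\phi+\pi$, then (5.1) gives

$$2\delta(u,u')=\int_{(\phi,\phi')}\min\{|\langle u,e'(\theta)\rangle|,|\langle u',e'(\theta)\rangle|\}\,d\mu(\theta).\tag{5.2}$$

The next lemma shows that any sufficiently diffuse part of $\mu$ forces a polynomial rate.

**Lemma 5.1.** *Let $0<s\le1$. Suppose that there is a nonzero $\pi$-periodic measure $\nu$ with $0\le\nu\le\mu$ such that $\nu(I)\le K|I|^s$ for every arc $I$ of $\mathbb R/\pi\mathbb Z$. Then $R_n(X)=O(n^{-s/(1+s)})$.*

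**Proof.** For a unit vector $u$, put

$$g(u)=\frac12\int_{[0,\pi)}\operatorname{sign}\langle u,e'(\theta)\rangle\,e'(\theta)\,d\nu(\theta).$$

Since $\nu$ is nonzero and has no atoms, $\langle g(u),u\rangle$ is positive and continuous on the unit circle. Hence it is at least some $c>0$.

Let $u,u'$ be as in (5.2), and let $I=(\phi,\phi')$. Then $\|g(u)-g(u')\|_{X^*}\le K\nu(I)$. Take $\ell=c\,\nu(I)^{1/s}$ with $c$ small. The points within distance $\ell$ of $\phi$ or $\phi'$, modulo $\pi$, have $\nu$-measure at most $\nu(I)/2$. On the rest of $I$, the integrand in (5.2) is at least $c\ell$. Thus $\delta(u,u')\ge c\,\nu(I)^{1+1/s}$, and

$$\|g(u)-g(u')\|_{X^*}\le K\delta(u,u')^{s/(1+s)}.$$

For a loop of width $m$ and defect at most $1/t$, apply (4.2) with $g_j=g(u_j)$. Jensen's inequality gives $c\le Kmt^{-s/(1+s)}$, and Theorem 4.2 concludes the proof. □

We now determine the planes in which the Baillon–Bruck rate survives.

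**Theorem 5.2.** *Let $X$ be a normed plane.*

1. *If the unit circle has positive curvature on a set of positive length, then $R_n(X)\asymp n^{-1/2}$.*
2. *Otherwise, $\sqrt n\,R_n(X)\to\infty$.*

**Proof.** In case 1, truncate the density of the absolutely continuous part of $\mu$ at height $1$. Lemma 5.1 with $s=1$ then gives the upper bound.

For the lower bounds, let $F(\theta)=\theta+\mu((0,\theta])$, with the usual sign convention for $\theta<0$. Put

$$\theta(t)=\min\{\theta:F(\theta)\ge t\},\qquad\sigma(t)=t-\theta(t),\qquad P=F(\pi).$$

Both $\theta$ and $\sigma$ are nondecreasing and $1$-Lipschitzian, and $\theta(t+P)=\theta(t)+\pi$. The mapping $t\mapsto\theta(t)$ carries $\theta'(t)\,dt$ to Lebesgue measure and $\sigma'(t)\,dt$ to $\mu$.

If $\mu$ is singular, it is concentrated on a Lebesgue null Borel set $Z$. Then $\theta'=0$ almost everywhere on $\theta^{-1}(Z)$, and $\sigma'=0$ almost everywhere outside it. So $\theta'\sigma'=0$ almost everywhere in case 2.

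The vector $G(\theta)=h(\theta)e(\theta)+h'_+(\theta)e'(\theta)$ norms $e(\theta)$, and $dG=e'\,d\mu$. Define

$$u(t)=\frac{e(\theta(t))}{h(\theta(t))},\qquad f(t)=G(0)+\int_0^te'(\theta(\tau))\sigma'(\tau)\,d\tau.$$

The vector $f(t)$ lies between the two one-sided limits of $G$ at $\theta(t)$, so it norms $u(t)$. For $a>0$, it follows that

$$\begin{aligned}1-\langle f(t),u(t-a)\rangle&\le\langle f(t)-f(t-a),u(t)-u(t-a)\rangle\\&\le K\bigl(\theta(t)-\theta(t-a)\bigr)\bigl(\sigma(t)-\sigma(t-a)\bigr).\end{aligned}\tag{5.3}$$

Put

$$E(a)=\frac1{Pa^2}\int_0^P\bigl(\theta(t)-\theta(t-a)\bigr)\bigl(\sigma(t)-\sigma(t-a)\bigr)\,dt.$$

Then $0\le E\le1$. In case 2, dominated convergence gives $E(a)\to0$ as $a\to0$.

For an integer $m\ge1$ and $t\in[0,P]$, take $u_j=u(t+jP/m)$. Since $u_{j+m}=-u_j$, consecutive sums have norm at most $m$. Evaluate $f(t+jP/m)$ at the vector $s_j$ of Lemma 2.3. By (5.3),

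$$\frac1P\int_0^P(1-\|s_j\|)\,dt\le\frac{\omega_m}{m^2},\qquad\text{where }\omega_m=K\sum_{l\ge1}q^ll^2E(lP/m).$$

Choosing $t$ suitably in Lemma 2.3, we obtain

$$R_n(X)\ge\frac1{20m}\qquad\text{whenever }2(n+1)\omega_m\le m^2.$$

The sequence $(\omega_m)$ is bounded, so $R_n(X)\ge cn^{-1/2}$. In case 2 it tends to zero. Then, for every $\varepsilon>0$, we may take $m=\lceil\varepsilon\sqrt n\,\rceil$ for all large $n$, which proves assertion 2. □

**Corollary 5.3.** *Every normed space of dimension at least two satisfies $R_n(X)\ge cn^{-1/2}$. If it is an $L_p$ space or a Schatten class with $1<p<\infty$, then $R_n(X)\asymp n^{-1/2}$.*

**Proof.** We have $R_n(X)\ge R_n(Y)$ for every plane $Y\subset X$, so the lower bound follows from Theorem 5.2. The spaces listed are $2$-uniformly convex for $p\le2$, and their duals are for $p\ge2$ (see [5]). Apply Corollary 4.3. □

The following example fills the range between the two extreme rates.

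**Example 5.1.** Let $0<s<1$. Consider the self-similar Cantor set in $[0,1]$ with two pieces and ratio $2^{-1/s}$. Extend its natural probability measure $\pi$-periodically to a measure $\mu$, and define a norm by (5.1). Since $\mu(I)\le K|I|^s$ on arcs, Lemma 5.1 applies.

Now take the unit vectors whose arguments are the endpoints of the $2^i$ intervals of generation $i$, together with their opposites. In circular order they form a loop of width at most $2^{i+1}$. By (5.2), $\delta$ vanishes across each gap and is at most $K2^{-i(1+1/s)}$ across each interval. Hence $W_X(t)\le Kt^{s/(1+s)}$ for $t\ge1$. With Theorem 4.2, we obtain for large $n$

$$\frac{c\,n^{-s/(1+s)}}{\log n}\le R_n(X)\le Kn^{-s/(1+s)}.$$

## 6. Mixed variational inequalities: discussion and conclusion

In a Hilbert space, summation by parts gives an explicit estimate.

**Theorem 6.1.** *If admissible sequences lie in a ball of radius $\rho$ in a Hilbert space, then*

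$$r_n\le\rho\left(\frac1{\sqrt{\lambda q(n+1)}}+\frac2{\lambda(n+1)}\right).$$

**Proof.** Assume $r_n>0$. Write $v_{j+1}=qv_j+\lambda b_j$ with $\|b_j\|\le r_j$. Then

$$r_{j+1}^2=qr_j^2+\lambda\|b_j\|^2-\lambda q\|b_j-v_j\|^2\le r_j^2-\frac q\lambda\|v_{j+1}-v_j\|^2.$$

For $g_j=v_j/r_j^2$, it follows that

$$\|g_{j+1}-g_j\|^2=\frac{\|v_{j+1}-v_j\|^2}{r_j^2r_{j+1}^2}\le\frac\lambda q\left(\frac1{r_{j+1}^2}-\frac1{r_j^2}\right).$$

Sum by parts about the centre of the ball and use the Cauchy–Schwarz inequality:

$$\lambda(n+1)=\sum_{j=0}^n\langle g_j,x_{j+1}-x_j\rangle\le\frac\rho{r_n}\left(2+\sqrt{n\lambda/q}\right).\qquad\square$$

Consider the problem studied in [2]: find $x^*\in C$ and $w^*\in F(x^*)$ such that

$$\langle w^*,y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge0\qquad\forall y\in C.$$

Algorithm 4.1 of [2] performs a proximal step, retracts the result radially to a point $z_n\in\overline B(x_0,r)$, and sets $x_{n+1}=qx_n+\lambda z_n$. It stops when $\|x_n-z_n\|<\varepsilon$.

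**Corollary 6.2.** *Under the hypotheses of [2, Theorem 4.2], this algorithm stops at the latest when*

$$n+1>\max\left\{\frac{4r^2}{\lambda(1-\lambda)\varepsilon^2},\ \frac{4r}{\lambda\varepsilon}\right\}.$$

**Proof.** The proof of that theorem shows that $\|z_{n+1}-z_n\|\le\|x_{n+1}-x_n\|$. Apply Theorem 6.1 to $(x_n)$ and $(z_n)$ with $\rho=r$. □

This estimate requires no convexity of the values of $F$ and does not depend on the dimension. It bounds the residual in the stopping test, not the distance to a solution.

**Remark 6.1.** The slow rates of Section 3 are specific to the iteration. The argument of Sabach and Shtern [17] for Halpern's scheme $x_{n+1}=(2x_0+ny_n)/(n+2)$ uses only consecutive values. Indeed,

$$(n+2)(x_{n+1}-x_n)=n(y_n-y_{n-1})+\frac2{n+1}(y_{n-1}-x_0).$$

Under the selection rule of (1.1), induction gives $\|x_{n+1}-x_n\|\le2D/(n+2)$, and hence $\|x_n-y_n\|\le4D/(n+2)$ in every normed space. The worst-case gap between the two methods, which is quadratic for single-valued mappings, is therefore exponential for multivalued ones.

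**Remark 6.2.** Our lower bounds concern the worst case, so the mapping may depend on $n$. Those of Sections 4 and 5 use nonconvex values and selections that satisfy (1.1) but need not be nearest points. Theorem 3.1 shows that neither feature is needed for the universal bound. We do not know whether they affect the rate in a fixed finite-dimensional space. In dimension greater than two, Theorem 4.2 gives the exponent of the rate, but we have no exact criterion for $O(n^{-1/2})$.

In conclusion, the Goebel–Kirk argument used in [2] is asymptotically optimal, constant included, for multivalued mappings in general normed spaces. Any better rate for (1.1), valid for all such mappings, must use the geometry of the norm.
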